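# Differentially Private Approximation of the Densest-k-Subgraph at the Log-Density Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The densest-$k$-subgraph problem (D$k$S) asks for $k$ vertices that span as many edges as possible. The existing edge-private algorithm rounds a private principal component and has no worst-case approximation guarantee. We give a polynomial-time $(\epsilon,\exp(-n^{\Omega(1)}))$-edge-private algorithm that, on every graph, finds $k$ vertices spanning at least $\mathrm{OPT}/n^{1/4+\gamma}-k/\epsilon$ edges, for any constant $\gamma>0$. This ratio matches the best one known without privacy. We also determine when privacy begins to cost more. If $\epsilon$ is constant and the optimum has average degree $n^y$ with $0<y<1/4$, our ratio is $n^{(1-\sqrt y)^2+\gamma}$. This exponent is optimal for efficient private algorithms under the planted dense subgraph conjecture, although dropping either efficiency or privacy gives a polynomially better ratio. The algorithm replaces the edges that point to a dense subgraph by publicly chosen substitutes. A system of edge prices keeps the privacy loss independent of the number of choices.

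## 1 Introduction

**Background:** D$k$S is the basic size-constrained problem in dense subgraph discovery. As a function of $n$, the best known polynomial-time ratio is $n^{1/4+\gamma}$, due to Bhaskara et al. [5]. Their algorithm guesses a few vertices and then repeatedly takes and intersects neighborhoods.

**Differential privacy:** Khayatian, Vullikanti and Konar [19] initiated the study of D$k$S under edge differential privacy (edge-DP). They privatize the principal component of the adjacency matrix and keep its top $k$ entries, following [23]. This performs well on their datasets, but it can fail even without noise. On the disjoint union of a $k$-clique and a star with $k^2$ leaves, the principal component lives on the star and the ratio is $\Omega(\sqrt n)$. The exponential mechanism loses only $O(k\log n/\epsilon)$ edges, but it is not efficient.

Two obstacles prevent a direct privatization of [5]. First, its intermediate sets are unstable. One edge at a guessed vertex can account for polynomially many of their elements. Second, it may find small subgraphs, in which case it must be repeated polynomially many times. Composition cannot pay for that.

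**Contributions:** Write $k=n^\kappa$ and $\epsilon\,\mathrm{OPT}/k=n^y$, and define
$$\psi(\kappa,y)=(1-\kappa)\max\{\kappa,\;1-y/\kappa\}.$$

**(1)** For every constant $\gamma>0$, we give a polynomial-time edge-DP algorithm with ratio $n^{\psi(\kappa,y)+\gamma}$ whenever $y\ge\gamma$ (Theorem 4). It needs no assumption on degrees, eigen-gaps or coherence. Since $\psi\le1/4$ for $y\ge1/4$, we recover the ratio of [5] with additive error $k/\epsilon$ (Corollary 1).

**(2)** Under the planted dense subgraph conjecture, the exponent $\psi$ is optimal for all $\kappa<1/2$ and $y\le\kappa(1-\kappa)$ (Theorem 5). For $y<1/4$ and the worst $k$, the optimal private exponent is therefore $(1-\sqrt y)^2$. It tends to $1$ as $y\to0$, whereas a non-private algorithm attains exponent $y$ by taking any $\lfloor k/2\rfloor$ edges.

**(3)** We develop a selection mechanism whose scores count structures made of several private edges. Its privacy loss does not grow with the number of selections (Lemmas 2 and 3).

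## 2 Related Work

**The D$k$S problem:** Feige, Kortsarz and Peleg [13] obtained a ratio slightly below $n^{1/3}$, which [5] improved to $n^{1/4+\gamma}$. We take the treatment of high-degree vertices from [13], and the "backbone" and "hair" steps from [5]. Our analysis of these steps differs because it must work along a chain of graphs, and at sizes larger than $k$. Evidence that the log-density threshold is a computational barrier comes from low-degree polynomials [6] and sum-of-squares lower bounds [16].

**Differential privacy for dense subgraphs:** Without a size constraint, private densest subgraph was studied in [7, 12, 22]. Its optimal additive error is $\Theta(\log n/\epsilon)$ for polynomially small $\delta$ [11]. These algorithms do not control the size of their output. Recent private synthetic graphs preserve cuts with additive error nearly linear in $n$ [10, 21]. That error exceeds the optimum of the hardest D$k$S instances, which is about $n^{3/4}$. We know of no earlier efficient private D$k$S algorithm with a worst-case ratio $n^{1-\Omega(1)}$.

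**Private greedy selection:** Gupta et al. [15] showed that a sequence of exponential mechanisms can avoid composition when each individual affects the selected scores by a bounded total amount; see also [14, 17]. Those analyses use scores that are sums over individuals, and ours are not. Packing programs and strongly convex flows have been used to control sensitivity in graphs [18, 24], and stable greedy projections are studied in [1]. Lemma 2 adapts the standard proof that proximal steps are firmly nonexpansive. Our choice of which slots to fix follows the spreadness argument from sunflower lemmas [2]. Theorem 5 uses the principle that private outputs generalize [8].

## 3 Preliminaries

**Differential privacy on graphs:** All graphs are simple, with public vertex set $V=[n]$. Two graphs are neighbors if they differ in one edge.

**Definition 1.** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(G)\in O]\le \exp(\epsilon)\Pr[\mathcal A(G')\in O]+\delta$ for all neighbors $G,G'$ and all events $O$.

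We use basic composition and the Laplace and exponential mechanisms [9]. We also use amplification by subsampling [3]: if $\epsilon'\le1$, running an $(\epsilon',\delta')$-DP algorithm after keeping each edge independently with probability $p$ is $(2p\epsilon',\delta')$-DP.

**Densest-$k$-subgraph:** Let $e_G(U)$ count the edges inside $U$, and let $\mathrm{OPT}=\max_{|U|=k}e_G(U)$. Let $\deg_G(w,S)$ count the neighbors of $w$ in $S$, and put $e_G(S,T)=\sum_{w\in T}\deg_G(w,S)$.

**Parameters:** Fix a constant $\xi\in(0,1)$. Constants in asymptotic notation may depend on $\xi$, and $n$ is sufficiently large. Set
$$C=2\lceil6/\xi\rceil,\qquad \rho=\lceil n^{\xi/20}\rceil,\qquad h=\lceil20/\xi\rceil+1,\qquad \ell=\lceil\ln^2n\rceil,\qquad\theta_j=\ell^{-j}.$$
Note that $\rho^h>n$. For a parameter $x\in[0,1-\kappa]$, we write $\bar k=n^{1-x}\ge k$.

**Stars:** A *star* consists of a center $w$ and $C$ distinct neighbors of $w$, called its leaves. Its *arcs* are the ordered pairs $(s,w)$ with $s$ a leaf. The largest number of arc-disjoint stars with leaves in $S$ is
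$$\mathrm{st}_G(S)=\sum_w\lfloor\deg_G(w,S)/C\rfloor .$$
For all $S$ and $T$,
$$e_G(S,T)\le C\,\mathrm{st}_G(S)+C|T|.\tag{1}$$

## 4 Analyzing short descriptions of dense subgraphs

We first show that a dense subgraph forces some set with a short description to support many stars. Descriptions may use a fixed, polynomial-size family $\mathcal R$ of vertex sets. It consists of the singletons and some pseudorandom sets (Appendix A).

A *formula* $\Phi$ is built from members of $\mathcal R$ by intersections and by the operators $\Gamma_1$ and $\Gamma_C$, where $\Gamma_j(S)$ is the set of vertices with at least $j$ neighbors in $S$. Evaluating $\Phi$ in a graph $G$ gives a vertex set $\Phi(G)$, which grows with $G$.

**Theorem 1.** *There is a constant $L=L(\xi)$ with the following property. Let $G_0\supseteq G_1\supseteq\dots\supseteq G_L\supseteq H$. Suppose that $G_0$ has maximum degree at most $n^x$, and that $H$ is nonempty, has at most $k$ vertices, and has minimum degree at least $k^xn^\xi/4$. Then there are a formula $\Phi$ of size at most $L$ and an index $i<L$ with*
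$$|\Phi(G_i)|\le\bar k\qquad\text{and}\qquad \mathrm{st}_{G_{i+1}}\big(\Phi(G_{i+1})\big)>\rho\,|\Phi(G_i)|.$$

*Proof.* Deferred to Appendix B. ∎

In our application, later graphs in the chain consist of edges that have spent less of their privacy budget. From now on all formulas have size at most $L$, so there are polynomially many.

## 5 The Price-Select-Release Mechanism

Our goal is to release a set that supports many stars relative to its size. The set $\Phi(G)$ is too sensitive to release, because of the edges that certify membership in it. We call these edges *hints*. Hints only serve to locate the set, so we may replace them by any vertex pairs that work equally well, whether or not those pairs are edges.

**Overview of Algorithm 1:** The algorithm runs a sequence of trials, each with three phases.

*Phase I:* Select a formula that describes few vertices and many stars.

*Phase II:* In a constant number of rounds, replace hints and leaves by public lists, while approximately preserving both counts.

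*Phase III:* Release the resulting leaves and delete their edges.

We now define the components.

**• Prices:** A *resource* $z$ has a public capacity $u_z>0$ and a hidden load $\Lambda_z$, initially $0$. Its *price* is $\Lambda_z/u_z$. Every unordered vertex pair is a resource of capacity $1$. All other resources are called *labels*.

A *witness* is a set of $O(1)$ resources, and its price is the sum of their prices. It is *available* if all its pairs are edges. A *query* consists of a public list of witnesses, a bid $\theta\in(0,1]$ and a demand $\lambda>0$. It places masses $f_W\ge0$ on the available witnesses so as to maximize
$$\theta\Big(|f|-\frac{|f|^2}{2\lambda}\Big)-\sum_z\frac{\big(\Lambda_z+\sum_{W\ni z}f_W\big)^2}{2u_z},\qquad |f|=\sum_Wf_W.\tag{2}$$
It then adds $\sum_{W\ni z}f_W$ to each load $\Lambda_z$. Its *fill* is $\varphi=|f|/\lambda$. By strict concavity, the fill and the new loads are unique.

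**Lemma 1.** *After a query, every available witness in its list has price at least $\theta(1-\varphi)$, with equality if $f_W>0$. Consequently $\varphi\in[0,1]$, and every witness used has price at most $\theta$. Moreover, all queries with bid at most $\theta$ together place load at most $\theta u_z$ on a resource $z$.*

*Proof.* The first claim is the optimality condition for (2). For the last claim, consider the final such query that loads $z$. ∎

The next lemma says that one edge has a bounded total effect on the fills, however many queries are made.

**Lemma 2.** *Run the same sequence of queries, with bids $\theta^{(t)}$ and demands $\lambda_t$, on two neighboring graphs. The fills satisfy $\sum_t\theta^{(t)}\lambda_t(\varphi_t-\varphi_t')^2\le1$.*

**Lemma 3.** *Consider a process with a bounded number of steps. Step $t$ draws $X_t$ from a finite set determined by the earlier draws, with probability proportional to $\exp(g_G(X_1,\dots,X_t))$. Suppose that, for all neighbors $G,G'$ and all possible sequences of draws,*
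$$\sum_t\big(g_G(X_1,\dots,X_t)-g_{G'}(X_1,\dots,X_t)\big)^2\le v\le1/16 .$$
*Then the sequence of draws is $\big(\epsilon',\,2\exp(-\epsilon'/(4\sqrt v))\big)$-DP for every $\epsilon'>0$.*

*Proof.* Both lemmas are proved in Appendix C. ∎

**• Rules and programs:** A *rule* $\omega$ has $r$ slots. There are $C$ *leaf slots*, which hold distinct vertices. The remaining *hint slots* each hold a vertex pair or a blank.

For a suitable constant $r$, every formula $\Phi$ has a public, polynomial-size list of rules $\mathcal L_\Phi$ with the following property (Appendix A). For every graph $F$, distinct vertices $s_1,\dots,s_C$ all lie in $\Phi(F)$ if and only if some rule of $\mathcal L_\Phi$ with these leaves has all its hints in $F$.

A *program* $\mathcal L$ is a list of rules together with a set of *open* slots. In $\mathcal L_\Phi$ all slots are open. For a set $P$ of open slots, $\mathcal L[P=\pi]$ keeps the rules with $\omega_P=\pi$ and closes the slots in $P$. We only consider values $\pi$ that occur in the list. Closed hints are no longer checked against the graph.

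Each round creates fresh labels $\langle s\rangle$ of capacity $u^-$ and $\langle s,w\rangle$ of capacity $u^+$, for all $s,w\in V$. A program defines two lists of witnesses.

- For a rule $\omega$ and one of its leaves $s$, the *cost witness* consists of the open hints of $\omega$ and the label $\langle s\rangle$.
- For a rule $\omega$ and a vertex $w$ that is not one of its leaves, the *reward witness* $(\omega,w)$ consists of the open hints of $\omega$, together with the pair $sw$ and the label $\langle s,w\rangle$ for every leaf $s$.

**• Picks:** Let $K$ be the largest integer such that $Q=K^{3r+6}$ satisfies $Q^{2r+4}\le\rho$. Then $K=n^{\Omega(1)}$. Put $J=4r+2$. Each trial has a level $i$ and a size $m$, and its round $t$ uses
$$\alpha_t=iJ+2t,\qquad\beta_t=(i+1)J-1-2t,\qquad a_t=mQ^t,\qquad b_t=\rho m/Q^t .$$

To *try* a candidate program in round $t$, run a query on its reward witnesses with bid $\theta_{\beta_t}$. Then run a query on its cost witnesses with bid $\theta_{\alpha_t}$. Both have demand $K$. The *score* is the first fill minus the second.

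A *pick* tries every candidate separately, starting from the current loads. It draws one candidate with probability proportional to $\exp(\ell\cdot\text{score})$, and keeps only the loads produced by that candidate.

---

**Algorithm 1: Price-Select-Release $(G,k,x)$**

Set $S=\emptyset$. While the sizes $m$ of the completed trials sum to less than $k$, run the following trial. Loads are never reset. During the trial, omit from all queries every witness containing a pair that meets $S$.

*Phase I (round $0$).*

1. Make $B=1$ pick among all triples $(\mathcal L_\Phi[P=\pi],i,m)$. Here $P$ may be empty, and $0\le i<L$ and $1\le m\le\bar k$ are integers. Each triple is tried with its own level $i$, and with $u^-=1/m$ and $u^+=Q/(\rho m)$. Call the selected program $\mathcal L$.

*Phase II (rounds $t=1,2,\dots$, while $\mathcal L$ has an open leaf slot).*

2. Draw uniformly a nonempty set $P$ of open slots and a power of two $\mu\in[K^{-3r}/a_t,\,1]$. Set
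$$\tau=\frac1{\mu K^{3r+3}},\qquad B=\lceil\tau\rceil,\qquad u^-=\frac\tau{a_t},\qquad u^+=\frac{K^3}{\mu b_t}.$$
3. *Preload:* run one query on the cost witnesses of $\mathcal L$, with bid $\theta_{\alpha_t-1}$ and demand $BK$.
4. Make $B$ picks among the programs $\mathcal L[P=\pi]$. Replace $\mathcal L$ by the union of the selected programs.

*Phase III.*

5. Add all leaves of $\mathcal L$ to $S$.

**Return** $S$.

---

The preload makes the vertices already described by $\mathcal L$ free of cost. Without it, a vertex shared by many useful hints could count against each of them.

Each round of Phase II closes a slot, so $t\le r$. Hence $\alpha_t<\beta_t$, and all bids lie in $[\theta_{LJ},1]$. In particular, $K$ exceeds the inverse of every bid by a polynomial factor.

**Theorem 2.** *Algorithm 1 runs in polynomial time and is $(K^{-1/5},\exp(-K^{1/5}))$-DP on all graphs.*

*Proof.* Deferred to Appendix C. ∎

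**Theorem 3.** *Algorithm 1 always returns a set with $|S|\le\bar kn^\xi$. Suppose that $G$ has maximum degree at most $n^x$, and that some $k$ vertices span at least $k^{1+x}n^\xi$ edges. Then, with probability at least $\ell^{-r}/5$, some $S^*\subseteq S$ satisfies $\mathrm{st}_G(S^*)\ge\max\{k,|S^*|\}$.*

*Proof.* Deferred to Appendix D. ∎

## 6 Application to D$k$S

We run Algorithm 1 on a sparse random sample of the edges. A set that supports many stars in the sample has many more edges in $G$, so noisy degrees suffice to complete it.

Let $k_0=\lfloor k/2\rfloor$. For a public set $S$, let $\mathrm{Top}(S)$ be the $k_0$ vertices with the largest values of $\deg_G(w,S)+\mathrm{Lap}(6M/\epsilon)$. Here $M=\mathrm{polylog}(n)$ is the final length of the list $\mathcal S$ below, which does not depend on $G$.

---

**Algorithm 2: Private D$k$S $(G,k,\epsilon,\gamma)$**

1. Set $\xi=\gamma^2/20$, $U_0=\mathrm{Top}(V)$ and $\mathcal S=(V,U_0)$.
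2. For every multiple $x$ of $\xi$ in $[0,1-\kappa]$ and every power of two $p\in[1/n,\epsilon]$, repeat the following $\ell^{r+1}$ times. Keep each edge of $G$ that avoids $U_0$ with probability $p$, run Algorithm 1 on this sample, and append its output to $\mathcal S$.
3. Compute $\mathrm{Top}(S)$ for each remaining entry $S$ of $\mathcal S$.
4. Choose $S\in\mathcal S$ uniformly. Let $U$ be the union of $\mathrm{Top}(S)$ and a uniform subset of $S$ of size $\min\{k_0,|S|\}$, padded to $k$ vertices.

**Return** $U$.

---

**Theorem 4.** *For every constant $\gamma\in(0,1/4]$ there is $c>0$ such that the following holds for all large $n$, all $2\le k\le n$ and all $\epsilon\in(0,1]$. Algorithm 2 runs in polynomial time and is $(\epsilon,\exp(-n^c))$-DP. On every graph with $\epsilon\,\mathrm{OPT}/k=n^y\ge n^\gamma$,*
$$\mathbb E\,e_G(U)\ge\mathrm{OPT}\big/n^{\psi(\kappa,y)+\gamma}.$$

**Corollary 1.** *With the same privacy guarantee and in polynomial time, one can find on every graph a set $U$ of $k$ vertices that, with probability at least $1-1/n$, satisfies*
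$$e_G(U)\ge\frac{\mathrm{OPT}}{n^{1/4+\gamma}}-\frac k\epsilon .$$

*Proof.* Both statements are proved in Appendix E. ∎

## 7 The Cost of Privacy

Our lower bound assumes that the random planted problem of [5] is hard below the log-density threshold. In the range stated here, Dhawan, Mao and Wein [6] proved that polynomial tests of degree $n^{o(1)}$ fail, for the variant in which the planted set has binomial size.

**Conjecture 1 (planted dense subgraph).** *Fix $\kappa\in(0,1/2)$, $x\in(0,1)$ and $y$ with $\max\{0,x+\kappa-1\}<y<\kappa x$. No randomized polynomial-time test distinguishes, with error probabilities tending to zero, between the following two distributions:*

- *the random graph $\mathbb G(n,n^{x-1})$;*
- *the same graph, with the pairs inside a random set of $\lfloor n^\kappa\rfloor$ vertices resampled with edge probability $n^{y-\kappa}$.*

**Theorem 5.** *Assume Conjecture 1. Fix $\kappa\in(0,1/2)$, $y\in(0,\kappa(1-\kappa)]$ and $\epsilon,\gamma>0$, and let $k=\lfloor n^\kappa\rfloor$. No polynomial-time $(\epsilon,n^{-2})$-DP algorithm achieves $\mathbb E\,e_G(U)\ge\mathrm{OPT}/n^{\psi(\kappa,y)-\gamma}$ on all graphs with $\mathrm{OPT}\ge kn^y$.*

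*Proof.* Deferred to Appendix F. ∎

To find the worst $k$, observe that
$$(1-\kappa)(1-y/\kappa)=1+y-\kappa-y/\kappa\le(1-\sqrt y)^2,\tag{3}$$
with equality at $\kappa=\sqrt y$. For $y<1/4$, this value of $\kappa$ is covered by Theorem 5. Thus Theorems 4 and 5 meet at the exponent $(1-\sqrt y)^2>1/4$. Under the conjecture, efficient private algorithms attain the exponent $1/4$ for all $k$ exactly when $y\ge1/4$.

## 8 Conclusions

Edge-DP is compatible with the best known approximation ratio for D$k$S once the optimum has average degree $n^{1/4}/\epsilon$. Below that degree it has a polynomial cost, whose worst-case exponent we determine under the planted dense subgraph conjecture. The algorithmic results are unconditional. The exponent of the running time grows quickly as $\gamma$ decreases, so the algorithm is not a practical replacement for that of [19]. We leave open whether the same ratios are attainable with $\delta=0$.

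## A Supporting Lemmata

### A.1 The family $\mathcal R$

**Lemma 4.** *There is an explicit family $\mathcal R$ of $n^{O(1)}$ vertex sets, containing the singletons, with the following property. For each rate $q\in(0,1]$ there is a random $R\in\mathcal R$ such that:*

- *each vertex lies in $R$ with probability at most $2q$;*
- *each fixed set of at least $\rho/q$ vertices has at least $C$ members in $R$ with probability at least $1-n^{-2}$.*

*Proof.* Take a prime $n'\in(n,2n]$. Besides the singletons, include the sets $\{v:g(v)<a\}$, where $g$ is a polynomial of degree less than $6h$ modulo $n'$ and $a\in\{0,\dots,n'\}$.

For $q<1/n$ use $R=\emptyset$. Otherwise take $g$ uniform and $a=\lceil qn'\rceil$. Memberships are then $6h$-wise independent, with probability in $[q,2q]$. For a fixed even $j\ge4$, a sum of $j$-wise independent indicators with mean $\mu\ge1$ is below $\mu/2$ with probability $O_j(\mu^{-j/2})$ [4]. Here $\mu\ge\rho$ and $j=6h$, so this probability is $O(n^{-3})$. ∎

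### A.2 From formulas to rules

Each formula has $n^{O(1)}$ clauses $(v,Z)$, where $Z$ is a set of $O(1)$ pairs, such that $v\in\Phi(F)$ exactly when some clause $(v,Z)$ has $Z\subseteq F$. We construct them by induction.

- For $R\in\mathcal R$, use $(v,\emptyset)$ for each $v\in R$.
- For an intersection, merge two clauses for the same vertex, one from each side.
- For $\Gamma_j$, merge clauses for $j$ distinct vertices $v_1,\dots,v_j\ne v$, and add the pairs $vv_1,\dots,vv_j$.

The list $\mathcal L_\Phi$ consists of all $C$-tuples of clauses for distinct vertices, padded with blanks to a common length $r$.

## B Proof of Theorem 1

Take $L\ge h(h+1)$ large enough to bound the sizes of the formulas built below. These sizes depend only on $\xi$. Suppose the conclusion fails, so that for all these formulas and all $i<L$,
$$|\Phi(G_i)|\le\bar k\ \Longrightarrow\ \mathrm{st}_{G_{i+1}}(\Phi(G_{i+1}))\le\rho|\Phi(G_i)|.\tag{4}$$

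**Claim.** *If $i+h\le L$, $|\Phi(G_i)|\le\bar k$ and $A\subseteq\Phi(G_{i+h})$, then $\mathrm{st}_H(A)\le\rho^4|A|$.*

Suppose not, and take an inclusion-minimal violating set $A$. It is nonempty, and removing any $s\in A$ lowers $\mathrm{st}_H$ by more than $\rho^4$. Hence, in $H$, every $s\in A$ has more than $\rho^4$ neighbors that each have at least $C$ neighbors in $A$.

Draw $R$ at rate $\rho^{-3}$ and put
$$\Phi'=\Phi\cap\Gamma_1\big(R\cap\Gamma_C(\Phi)\big).$$
By Lemma 4, $A\subseteq\Phi'(G_{i+h})$ with probability at least $1-1/n$. Since $j\le2C\lfloor j/C\rfloor$ for $j\ge C$, (4) gives
$$\mathbb E|\Phi'(G_{i+1})|\le2\rho^{-3}\cdot2C\,\mathrm{st}_{G_{i+1}}(\Phi(G_{i+1}))\le4C\rho^{-2}|\Phi(G_i)|.$$
So some $R$ gives both $A\subseteq\Phi'(G_{i+h})$ and $|\Phi'(G_{i+1})|\le|\Phi(G_i)|/\rho$.

Apply this step $h$ times with the same $A$, at levels $i,\dots,i+h-1$. The resulting set, evaluated in $G_{i+h}$, contains $A$ and has size at most $\bar k/\rho^h<1$. This contradiction proves the claim.

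Now let $d_H=k^xn^\xi/4$. We maintain a formula $\Phi$ and a level $i$, with $A=\Phi(H)\subseteq V(H)$ and $N=|\Phi(G_i)|$. Define the potential to be $|A|/N^\kappa$. Start at level $0$ with a singleton in $V(H)$, so that the potential is $1$. Each step below multiplies the potential by at least $\rho$ and raises $i$ by at most $h+1$. After $h$ steps the potential exceeds $n$, which is impossible.

**Case 1 (backbone): $N\le\bar k$.** Replace $\Phi$ by $\Gamma_1(\Phi)$, and let $A'$ be its value in $H$. By (1) and the claim,
$$d_H|A|\le e_H(A,A')\le C\rho^4|A|+C|A'|.$$
Thus $|A'|\ge d_H|A|/(2C)$. The size $N$ grows by a factor of at most $n^x$. The potential is multiplied by at least $d_H/(2Ck^x)\ge\rho$.

**Case 2 (hair): $N>\bar k$.** Put $i'=i+h+1$. Call $w$ *heavy* if $\deg_{G_{i'}}(w,\Phi(G_{i'}))\ge\rho^3N/\bar k$.

Draw $R$ at rate $\bar k/(\rho^2N)$ and let $\Psi=\Gamma_C(\Phi\cap R)$. By Lemma 4 and Markov's inequality, we can fix $R$ so that $\Psi(G_{i'})$ contains every heavy vertex and $|\Phi(G_i)\cap R|\le\bar k/\rho$. Applying (4) to $\Phi\cap R$ gives $|\Psi(G_{i+1})|\le\bar k$.

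Let $Y$ be the set of heavy vertices in $V(H)$. The claim applies to $\Psi$ and $Y$, so (1) yields
$$e_H(A,Y)=e_H(Y,A)\le C(\rho^4+1)k .$$
The potential is at least $1$, so $|A|\ge\bar k^\kappa=k^{1-x}$. Therefore
$$e_H(A,V(H))\ge d_H|A|\ge kn^\xi/4\ge2e_H(A,Y).$$
It follows that some non-heavy $w\in V(H)$ has $\deg_H(w,A)\ge d_H|A|/(2k)$.

Replace $\Phi$ by $\Phi\cap\Gamma_1(\{w\})$ and $i$ by $i'$. The potential is multiplied by at least
$$\frac{d_H}{2k}\Big(\frac{\bar k}{\rho^3}\Big)^{\kappa}\ge\frac{n^\xi}{8\rho^3}\ge\rho .\qquad∎$$

## C Proofs of Lemmas 2 and 3 and Theorem 2

**Proof of Lemma 2.** Let $G=G'+z^*$, and use primes for the run on $G'$. Let $\Delta^t_z=\Lambda_z-\Lambda'_z$ after query $t$.

Fix query $t$. Let $g_W$ be the price of $W$ after this query minus $\theta^{(t)}(1-\varphi_t)$, and define $g'_W$ in the same way. By Lemma 1, $f_Wg_W=f'_Wg'_W=0$. Every witness available in $G'$ is available in $G$, so $f'_Wg_W\ge0$. If $f_W>0$ and $z^*\notin W$, then $g'_W\ge0$. In all cases $g'_W\ge-1$. Hence
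$$\sum_{W\ni z^*}f_W\ \ge\ \sum_W(f_W-f'_W)(g_W-g'_W)=\sum_z\frac{(\Delta^t_z-\Delta^{t-1}_z)\Delta^t_z}{u_z}+\theta^{(t)}\lambda_t(\varphi_t-\varphi'_t)^2 .$$

Now sum over $t$. The left side sums to the final load of $z^*$, which is at most $1$ by Lemma 1. The first term on the right has a nonnegative sum, because $(a-b)a\ge(a^2-b^2)/2$ and $\Delta^0=0$. ∎

**Proof of Lemma 3.** Condition on the earlier draws. Let $D=g_G-g_{G'}$, viewed as a function of $X_t$, and take expectations under $G$. The hypothesis gives $|D|\le\sqrt v$ for every candidate. The privacy loss of the step is $Z_t=D+\ln\mathbb E\exp(-D)$.

Put $\zeta=1/(4\sqrt v)\ge1$. For $|s|\le1/4$ we have $\exp(s-3s^2)\le1+s-s^2$ and $\exp(-s)\le1-s+s^2$. Therefore
$$\mathbb E\exp(\zeta Z_t-3\zeta^2D^2)\le\exp\big(\zeta\mathbb ED-\zeta^2\mathbb ED^2\big)\exp\big(-\zeta\mathbb ED+\zeta\mathbb ED^2\big)\le1 .$$
Iterating over the steps, the total loss $Z$ satisfies $\mathbb E\exp(\zeta Z)\le\exp(3\zeta^2v)<2$. So $\Pr[Z>\epsilon']\le2\exp(-\zeta\epsilon')$, which implies the lemma. ∎

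**Proof of Theorem 2.** The picks and the uniform draws in step 2 determine the output. They also determine all candidate sets, all capacities, and the sequence of queries whose loads are kept.

Fix any such transcript. All bids are at least $\theta_{LJ}$ and all demands are at least $K$. By Lemma 2, the squared differences between the selected scores on neighboring graphs sum to at most $2/(\theta_{LJ}K)$. Lemma 3 therefore applies with $v=K^{-0.9}\ge2\ell^2/(\theta_{LJ}K)$, where the uniform draws have $g=0$. Taking $\epsilon'=K^{-1/5}$ gives the privacy claim.

There are at most $k$ trials, and every round has $B\le a_r=mQ^r$ picks. Each pick solves polynomially many convex quadratic programs with rational data, each in polynomial time [20]. An optimal solution solves a linear system whose matrix does not depend on the earlier loads. The bit length of the loads therefore grows by only an additive polynomial amount per query. ∎

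## D Proof of Theorem 3

Fix a trial. Let $F$ be $G$ without the edges that meet the current set $S$. Availability refers to $F$.

For $t\ge1$, call a program *$t$-good* at a given time if both of the following hold.

**(G1)** The rules whose open hints lie in $F$ and have total price at most $\theta_{\alpha_t-1}$ contain at most $a_t$ distinct leaves altogether.

**(G2)** There is a distribution $\nu$ on available reward witnesses under which each arc has probability at most $1/b_t$. In each witness of its support, the pairs have total price at most $\theta_{\beta_t+1}$.

We show that high scores produce good programs (Lemma 5), and that high scores are attainable (Lemmas 7 and 8).

**Lemma 5.** *If every pick in round $t\ge0$ has score at least $1/2$, then the resulting program is $(t+1)$-good at the end of the round.*

*Proof.* The round places total mass at most $3BK$. Each selected reward fill is at least $1/2$, and each selected cost fill is at most $1/2$.

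By Lemma 1, and because prices never fall, every available cost witness of the new program has price at least $\theta_{\alpha_t}/2$. If its hints have total price at most $\theta_{\alpha_{t+1}-1}=\theta_{\alpha_t}/\ell$, then its label has load at least $u^-\theta_{\alpha_t}/4$. The number of such labels is at most
$$12BK/(u^-\theta_{\alpha_t})\le BK^2/u^- .$$
For $t=0$ this bound is $mK^2\le a_1$. For $t\ge1$ it is at most $a_tK^2(1+K^{3r+3})\le a_{t+1}$. This proves (G1).

The reward queries of the round place total mass at least $BK/2$. By Lemma 1, they place at most $\theta_{\beta_t}u_z$ on each resource $z$, and each witness they used had price at most $\theta_{\beta_t}$ just after its query. The prices of all pairs rise by $O(BK)$ in total during the round. Averaged over the reward mass, the final price of the pairs in a witness is therefore at most
$$\theta_{\beta_t}+\frac{\theta_{\beta_t}\cdot O(BK)}{BK/2}=O(\theta_{\beta_t}).$$
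By Markov's inequality, this price is at most $\ell\theta_{\beta_t}=\theta_{\beta_{t+1}+1}$ on at least half of the mass. Normalize that part to obtain $\nu$. Each arc has probability at most $u^+/(BK/4)\le u^+/B\le1/b_{t+1}$. This proves (G2). ∎

**Lemma 6.** *Consider a query with demand $K$ and bid $\theta\ge\theta_{LJ}$. Suppose some distribution on its available witnesses is supported on witnesses of price at most $\theta/16$, and contains each resource $z$ with probability at most $u_z/K^2$. Then the fill is at least $7/8$.*

*Proof.* The query adds total load $O(K)$. The expected price under this distribution therefore rises by $O(1/K)\le\theta/16$. Lemma 1 gives $\theta(1-\varphi)\le\theta/8$. ∎

Fix a set $U^*$ of $k$ vertices spanning at least $k^{1+x}n^\xi$ edges. Call a trial *live* if at least half of the edges inside $U^*$ lie in $F$.

**Lemma 7.** *In a live trial, some candidate in round $0$ has score at least $3/4$.*

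*Proof.* The earlier trials have total size less than $k$, so they placed total load $O(kKQ^r)$. Hence at most $k\rho$ pairs have price above $\theta_{LJ}$.

Let $G_j$ consist of the edges of $F$ with price at most $\theta_{jJ}$. Then $G_L$ has at least $k^{1+x}n^\xi/4$ edges inside $U^*$. So it contains a subgraph $H$ on at most $k$ vertices with minimum degree at least $k^xn^\xi/4$. Take $\Phi$ and $i$ from Theorem 1, and put $m=|\Phi(G_i)|\in[1,\bar k]$.

The graph $G_{i+1}$ has more than $\rho m$ arc-disjoint stars with leaves in $\Phi(G_{i+1})$. For each star, choose a rule of $\mathcal L_\Phi$ with its leaves and with hints in $G_{i+1}$. Let $\nu$ be uniform on the resulting reward witnesses.

Choose $(P,\pi)$ to maximize $K^{3|P|}\nu(\omega_P=\pi)$. Comparing with $P=\emptyset$ gives $\nu(\omega_P=\pi)\ge K^{-3r}$. Conditioned on $\omega_P=\pi$:

- each arc has probability at most $K^{3r}/(\rho m)\le u^+/K^2$;
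- each value of a slot outside $P$ has probability at most $K^{-3}$, by maximality.

So each pair occurs in the reward witness of $\mathcal L_\Phi[P=\pi]$ with probability at most $rK^{-3}+2K^{3r}/\rho\le K^{-2}$. These witnesses have price $O(\theta_{(i+1)J})\le\theta_{\beta_0}/16$. By Lemma 6, the reward fill is at least $7/8$.

The cost query has bid $\theta_{iJ}$, so it only uses rules whose open hints lie in $G_i$. Their closed hints lie in $G_{i+1}$. Their leaves therefore lie in $\Phi(G_i)$, and the query places mass at most $mu^-=1$. The score is at least $7/8-1/K$. ∎

**Lemma 8.** *Suppose $\mathcal L$ is $t$-good at the start of round $t\ge1$. For some choice of $(P,\mu)$ in step 2, every pick of the round has a candidate with score at least $7/8$, whatever the earlier picks were.*

*Proof.* Write $a=a_t$ and $b=b_t$, and take $\nu$ from (G2).

*Choosing $(P,\mu)$.* For a nonempty set $P$ of open slots, let $\nu_P(\omega)$ be the probability under $\nu$ that the rule agrees with $\omega$ on $P$. Let $P(\omega)$ maximize $K^{3|P|}\nu_P(\omega)$.

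Some leaf slot $\sigma$ is open. Since $\theta_{\beta_t+1}\le\theta_{\alpha_t-1}$, (G1) shows that it takes at most $a$ values on the support of $\nu$. So, with probability at least $1/2$, we have $\nu_{\{\sigma\}}(\omega)\ge1/(2a)$. In that case $\nu_{P(\omega)}(\omega)\ge2K^{-3r}/a$.

Step 2 has $O(\log n)\le\ell/2$ possible outcomes. Hence, for one of them, the event
$$\mathcal E=\{P(\omega)=P,\ \ \mu\le\nu_P(\omega)<2\mu\}$$
has probability at least $1/\ell$. On $\mathcal E$, the tuple $\omega_P$ takes at most $1/\mu$ values. By maximality, on $\mathcal E$ every open slot $\sigma$ satisfies
$$\nu_{\{\sigma\}}(\omega)\le2\mu K^{3r-3},\qquad\text{and}\qquad\nu_{P\cup\{\sigma\}}(\omega)\le2\mu K^{-3}\ \text{ if }\sigma\notin P.\tag{5}$$
Since $b/a\ge Q^4$, we also have $1/b\le\mu K^{-3}$. A pair occurs in a witness either as a hint or through one of its two arcs. So, for each pair $z$,
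$$\nu(\mathcal E\text{ holds and the witness contains }z)\le2r\mu K^{3r-3}+2/b\le\mu K^{3r}.\tag{6}$$

*The preload.* By (G1) and Lemma 1, the preload uses at most $a$ labels and places mass at most $au^-=\tau$. Its fill is thus at most $1/K$. From then on,
$$\text{every available cost witness of }\mathcal L\text{ has price at least }\theta_{\alpha_t-1}/2.\tag{7}$$

*The reward fill.* Before any given pick, the round has placed mass at most $\tau+2K(B-1)\le3K\tau$. Consider the increase in the price of a reward witness of $\mathcal L$ since the round began, including the price of its fresh labels. By (6) and (G2), the $\nu$-integral of this increase over $\mathcal E$ is at most
$$O(K\tau)\Big(\mu K^{3r}+\frac1{bu^+}\Big)=O(K^{-2}).$$
So the increase is at most $1/K$ on a subevent $\mathcal E'\subseteq\mathcal E$ of probability at least $1/(2\ell)$. The witnesses in $\mathcal E'$ have price at most $\theta_{\beta_t+1}+1/K\le\theta_{\beta_t}/16$.

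Choose $\pi$ with $\nu(\mathcal E',\ \omega_P=\pi)\ge\mu/(2\ell)$, and condition on this event. This gives a distribution on available reward witnesses of $\mathcal L[P=\pi]$. Closing slots does not raise their prices. By (5), each pair has probability at most
$$\frac{2r\mu K^{-3}+2/b}{\mu/(2\ell)}\le K^{-2}.$$
Each arc label has probability at most $2\ell/(\mu b)\le u^+/K^2$. By Lemma 6, the reward fill is at least $7/8$.

*The cost fill.* The pairs in $\pi$ belong to a witness in $\mathcal E'$. They are therefore edges of $F$, with total price at most $\theta_{\beta_t}/16\le\theta_{\alpha_t-1}/4$ before the pick. Adding them to any available cost witness of $\mathcal L[P=\pi]$ gives an available cost witness of $\mathcal L$. By (7), every available cost witness of $\mathcal L[P=\pi]$ has price at least $\theta_{\alpha_t-1}/4>\theta_{\alpha_t}$. By Lemma 1, the cost fill is $0$. ∎

**Completing the proof.** Let trial $j$ have size $m_j$ and release the set $S_j$. Each leaf slot was closed in a round with at most $m_jQ^r$ picks. Hence $|S_j|\le Cm_jQ^r\le m_jQ^{r+1}$, and
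$$|S|\le(k+\bar k)Q^{r+1}\le\bar kn^\xi .$$

Call a trial *successful* if all its picks have score at least $1/2$. By Lemma 5, its final program then satisfies (G2), with arc probabilities at most $1/b_{r+1}$. Take a maximal arc-disjoint family of stars from the support of $\nu$. Its arcs meet every star in the support, so
$$\mathrm{st}_F(S_j)\ge b_{r+1}/C\ge m_jQ^{r+2}.\tag{8}$$

If some candidate has score at least $3/4$, a pick has score at least $1/2$ except with probability $n^{O(1)}\exp(-\ell/4)=n^{-\omega(1)}$. By Lemma 7, this applies to round $0$ of a live trial. Condition on any round-$0$ pick with score at least $1/2$. In each later round, step 2 makes the choice from Lemma 8 with probability at least $2/\ell$. By Lemmas 5 and 8, the trial is then successful with probability at least $p_0=\ell^{-r}$.

Let $I_j$ indicate that trial $j$ is successful or not live, and put $\bar m_j=\min\{m_j,k\}$. We always have $k\le\sum_j\bar m_j\le2k$. The previous paragraph gives $\mathbb E\sum_j\bar m_jI_j\ge p_0k-n^{-\omega(1)}$. Hence $\sum_j\bar m_jI_j\ge p_0k/2$ with probability at least $p_0/5$. Assume this event.

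**Case 1: some trial is not live.** Let $S^*$ be the set $S$ at the start of that trial. Then $|S^*|\le k\rho$ and $e_G(S^*,U^*)\ge kn^\xi/2$. By (1), $\mathrm{st}_G(S^*)\ge kn^\xi/(2C)-k\ge k\rho$.

**Case 2: all trials are live.** The successful trials have total size $m^*\ge p_0k/2$. Let $S^*$ be the union of their sets, so that $|S^*|\le m^*Q^{r+1}$. The stars counted in (8) for different trials share no edges, because the edges meeting $S_j$ are deleted after trial $j$. Thus
$$\mathrm{st}_G(S^*)\ge m^*Q^{r+2}\ge\max\{k,|S^*|\}.\qquad∎$$

## E Proofs of Theorem 4 and Corollary 1

**Privacy.** The vector $(\deg_G(w,S))_w$ has $\ell_1$ sensitivity at most $2$. The $M$ calls to Top therefore cost $\epsilon/3$ in total. By Theorem 2 and amplification, each call to Algorithm 1 is $(2\epsilon K^{-1/5},\exp(-K^{1/5}))$-DP. So steps 1–3 are $(2\epsilon/3,\exp(-n^c))$-DP for some $c>0$. Step 4 is post-processing.

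**Parameters.** Let $d=\mathrm{OPT}/k=n^y/\epsilon$. Since $d\le k$, we have $\kappa\ge y\ge\gamma$. Let $x\ge0$ be the largest multiple of $\xi$ that is at most $\min\{1-\kappa,(y-5\xi)/\kappa\}$. Let $p$ be the power of two with
$$k^xn^{2\xi}\le pd<2k^xn^{2\xi}.$$
Then $1/n\le p\le2\epsilon n^{-3\xi}$, so step 2 considers the pair $(x,p)$.

Put $D=k^2n^{-2\xi}/(p\bar k)$. We have
$$1\le\frac{\mathrm{OPT}}D=pd\,\frac{\bar k}k\,n^{2\xi}\le2n^{(1-\kappa)(1-x)+4\xi}\le2n^{\psi+5\xi/\gamma+5\xi}\le2n^{\psi+\gamma/2}.\tag{9}$$

Given $S$, step 4 produces at least $\frac12\min\{1,k_0/|S|\}\,e_G(S,\mathrm{Top}(S))$ edges in expectation. Call this the *value* of $S$. We show that, with probability $1-O(n^{-2})$, some $S\in\mathcal S$ has value $\Omega(D)$.

**Two likely events.** With probability $1-n^{-2}$, all Laplace variables have magnitude at most $\eta=\mathrm{polylog}(n)/\epsilon$. In that case, whenever $|T|\le t$ and $t\ge k$,
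$$e_G(S,\mathrm{Top}(S))\ge(k_0/t)\,e_G(S,T)-k\eta .\tag{10}$$

Next, fix sets $S',T$ of size at most $t$ with $e_G(S',T)\le tn^{-\xi}/p$. A sample at rate $p$ keeps at least $Ct/2$ edges between them with probability at most $(6n^{-\xi}/C)^{Ct/2}\le n^{-6t}$. There are at most $(n+1)^{2t}$ such pairs of sets. So, with probability $1-n^{-2}$, this happens for no $t\ge1$, no such pair, and none of the samples taken at rate $p$.

Assume both events. There are three cases.

**Case 1: $U_0$ meets at least half the edges of an optimal subgraph.** By (10), $e_G(U_0,\mathrm{Top}(U_0))\ge kd/6-k\eta$. Since $d\ge n^\gamma/\epsilon$, the set $U_0$ has value $\Omega(\mathrm{OPT})=\Omega(D)$.

**Case 2: some vertex outside $U_0$ has degree at least $n^x/(2p)$.** Every vertex of $U_0$ then has degree at least $n^x/(2p)-2\eta\ge n^x/(3p)$. So $V$ has value $\Omega(k^2n^{x-1}/p)=\Omega(D)$.

**Case 3: neither holds.** The graph $G-U_0$ has maximum degree below $n^x/(2p)$, and some $k$ vertices span at least $kd/2$ of its edges. In particular $n^x>2pd\ge n^{2\xi}$. By Chernoff bounds, each sample at rate $p$ satisfies the hypotheses of Theorem 3 with probability $1-n^{-\omega(1)}$.

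With probability $1-n^{-\omega(1)}$, one of the $\ell^{r+1}$ runs therefore returns a set $S$ with $|S|\le\bar kn^\xi$ that contains a set $S^*$ as in Theorem 3. Put $t=\max\{k,|S^*|\}$. Let $T$ be the set of centers of $t$ arc-disjoint stars of the sample with leaves in $S^*$.

The sample has at least $Ct/2$ edges between $S^*$ and $T$. By the second event, $e_G(S,T)\ge e_G(S^*,T)>tn^{-\xi}/p$. Since $n^{-\xi}/p\ge n^{2\xi}/(2\epsilon)$, (10) gives $e_G(S,\mathrm{Top}(S))=\Omega(kn^{-\xi}/p)$. So $S$ has value $\Omega(D)$.

Combining the cases with (9), with probability $1-O(n^{-2})$ over steps 1–3 we have
$$\mathbb E\big[e_G(U)\mid\text{steps 1–3}\big]=\Omega(D/M)\ge2\,\mathrm{OPT}/n^{\psi+\gamma}.\tag{11}$$
This proves Theorem 4. ∎

**Proof of Corollary 1.** Repeat step 4 independently $n^3$ times. Choose among the results by the exponential mechanism, with score $e_G(U)$ and privacy parameter $\epsilon/3$.

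If $\epsilon\,\mathrm{OPT}/k<n^{1/4}$, the claimed bound is negative and there is nothing to prove. Otherwise $y\ge1/4$, so $\psi\le1/4$ by (3). Since $e_G(U)\le\mathrm{OPT}$, (11) shows that each repetition reaches $\mathrm{OPT}/n^{1/4+\gamma}$ edges with probability at least $1/n$. Hence some repetition does, except with probability $O(n^{-2})$. With probability $1-n^{-2}$, the final selection loses $O(\log n/\epsilon)$ edges. This is at most $k/\epsilon$, because $k\ge n^{1/4}$. ∎

## F Proof of Theorem 5

Suppose such an algorithm exists. In this range $\psi=(1-\kappa)(1-y/\kappa)$, and we may assume $\gamma<\min\{\kappa,\psi\}$. Put $x=y/\kappa+\gamma/2<1$ and $q=n^{x-1}$. Fix $y'\in(y,\kappa x)$. Since $x+\kappa-1=y-\psi+\gamma/2<y'$, Conjecture 1 applies to $(\kappa,x,y')$.

First let $G\sim\mathbb G(n,q)$. Fix a pair $z$ and condition on all other pairs. Privacy gives
$$\Pr[z\subseteq U\mid z\in G]\le\exp(\epsilon)\Pr[z\subseteq U]+n^{-2}.$$
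Multiplying by $q$, averaging over the other pairs and summing over $z$ yields
$$\mathbb E\,e_G(U)\le q\big(\exp(\epsilon)k^2+1\big)=O(qk^2).$$

Now let $G$ be planted, with parameter $y'$. With probability $1-o(1)$ we have $\mathrm{OPT}\ge kn^y$. For every such graph,
$$\mathbb E[e_G(U)\mid G]\ge kn^{y-\psi+\gamma}=kn^{\kappa+x-1+\gamma/2}\ge qk^2n^{\gamma/2}.$$

Consider the test that runs the algorithm $n^5$ times on $G$, and declares "planted" if the average of $e_G(U)$ exceeds $qk^2n^{\gamma/4}$. In the first case it errs with probability $O(n^{-\gamma/4})$, by Markov's inequality. In the planted case, each run has $0\le e_G(U)\le k^2\le n$ and conditional mean at least $1/n$. By Chebyshev's inequality, the test errs with probability $o(1)$. This contradicts Conjecture 1. ∎
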